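# Local convergence and regularity of a trust region method at almost every solution of an analytic ill-posed inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under weak source conditions, convergence proofs for iterative regularization rely on structural hypotheses such as the tangential cone condition. We show that for analytic operators these hypotheses can be dropped at almost every solution, with respect to any Gaussian measure, once the order of the source condition exceeds a threshold. The method applies trust region steps to a sequence of Tikhonov functionals in the Cameron–Martin norm and stops by the discrepancy principle. Suppose that the singular values of the derivative are $O(\exp(-ck^{1/\gamma}))$, uniformly on a complex ball. If the initial error satisfies a logarithmic source condition of order $p>\gamma+2$ with a sufficiently small source element, the error at noise level $\delta$ is $O(|\ln\delta|^{-p})$. The statement is false in general for $p<\gamma+1$, and the exceptional null set cannot be removed. We prove a corresponding result for polynomial decay, and give applications to inverse gravimetry and to the Calderón problem.

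## 1. Introduction

Many inverse problems lead to a nonlinear operator equation

$$F(x)=y \tag{1}$$

whose solution $x^+$ does not depend continuously on $y$. A classical instance is inverse gravimetry, where

$$F(x)(t)=\int_0^1\ln\frac{(t-s)^2+H^2}{(t-s)^2+(x(s)-H)^2}\,\mathrm ds. \tag{2}$$

Only data $y_\delta$ with $\|y_\delta-y\|\le\delta$ are available, where $\delta>0$. One wants an algorithm whose output tends to $x^+$ as $\delta\to0$.

Hanke [7] proved this property for a Levenberg–Marquardt scheme. Wang and Yuan [21] studied the trust region method under a lower bound on the linearized residual, and Bellavia, Morini and Riccietti [3] gave a radius rule that enforces this bound. All three papers assume a form of the tangential cone condition

$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le d\,\|F(x)-F(\hat x)\|,\qquad d<1. \tag{3}$$

The test problem in [21] is (2), but (3) is not verified for it there. The same gap between theory and application is a long-standing difficulty in coefficient identification from boundary data (see [12]).

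Source conditions offer a partial way out. Put $T=F'(x^+)$, scale $F$ so that $\|T\|\le1$, and let $x_0$ be the initial guess. The Hölder and logarithmic source conditions are

$$x^+-x_0=(T^*T)^\nu\omega, \tag{4}$$

$$x^+-x_0=f_p(T^*T)\,\omega,\qquad f_p(t)=(1-\ln t)^{-p},\quad f_p(0)=0. \tag{5}$$

If (4) holds with $\nu\ge1/2$ and small $\omega$, then smoothness of $F$ is enough, both for the iteratively regularized Gauss–Newton method [2] and for gradient descent with continuation in the Tikhonov parameter [17]. For severely ill-posed problems such as (2), however, (4) is extremely restrictive, and (5) is the appropriate condition. The known general convergence rates for iterative methods under (5), or under (4) with $\nu<1/2$, require structural hypotheses again [9, 13]. Typical ones are (3) and the factorizations

$$T=R_xF'(x)\quad\text{or}\quad F'(x)=TR_x,\qquad \|R_x-I\|\le C\|x-x^+\|. \tag{6}$$

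The operator (2) has a property that these theories do not use: it is analytic. We show that, above a threshold for the order of the source condition, analyticity replaces the structural hypotheses at almost every solution.

To say what 'almost every' means, let $E$ be a real separable Banach space and $\mu$ a Gaussian measure on $E$, with arbitrary mean and with Cameron–Martin space $X$ (see [4]). Thus $X$ is a Hilbert space and $\|h\|_E\le\iota\|h\|$ for $h\in X$ and some $\iota>0$. For example, $X=H_0^1(0,1)$, the space used for (2) in [21], corresponds to the Brownian bridge. Let $D\subset E$ be open, let $Y$ be a real separable Hilbert space, and let $F:D\to Y$. Norms without subscripts are Hilbert space norms or the induced operator norms. We regard $F'(x)$ as an operator from $X$ to $Y$, and take adjoints, gradients and singular values accordingly.

We apply the trust region iteration of [21] to the Tikhonov functionals

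$$J_j(x)=\tfrac12\|F(x)-y_\delta\|^2+\tfrac12\lambda_j^2\|x-x_0\|^2,\qquad \lambda_j=2^{-j},\quad j=0,1,\dots,$$

which are defined on $D\cap(x_0+X)$.

**Algorithm 1.1.** *(Trust region algorithm with continuation)*

*STEP 1* Fix $\tau\ge4$, $\Delta_0>0$, $0\le\tau_0<\tau_2<1$ and $0<\tau_3<\tau_4<1<\tau_1$. Set $x:=x_0$ and $j:=0$.

*STEP 2* If $\|F(x)-y_\delta\|\le\tau\delta$, return $x^\delta:=x$. Otherwise begin stage $j$ with $\Delta:=\Delta_0$.

*STEP 3* Put $g=\operatorname{grad}J_j(x)$. If

$$\|g\|\le\tfrac16\lambda_j\max\{\|F(x)-y_\delta\|,\delta\}, \tag{7}$$

end the stage, set $j:=j+1$ and go to STEP 2.

*STEP 4* Choose a self-adjoint operator $B$ with $\|B\|\le\bar B$, and $\xi\in X$ with $\|\xi\|\le\Delta$, such that

$$\mathrm{Pred}:=-(g,\xi)-\tfrac12(B\xi,\xi)\ge c_0\|g\|\min\{\Delta,\|g\|\}. \tag{8}$$

*STEP 5* Put $r=(J_j(x)-J_j(x+\xi))/\mathrm{Pred}$, with $r=-\infty$ if $x+\xi\notin D$. If $r>\tau_0$, set $x:=x+\xi$. Choose the new radius in $[\Delta,\tau_1\Delta]$ if $r\ge\tau_2$, and in $[\tau_3\|\xi\|,\tau_4\Delta]$ otherwise. Go to STEP 3.

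Here $\bar B$ and $c_0$ are fixed positive constants. The Cauchy step satisfies (8) with $c_0=1/(2\max\{1,\bar B\})$ [6]. Gauss–Newton models, exact Hessians and bounded quasi-Newton models are all admitted, and the subproblems may be solved inexactly.

**Assumption 1.2.** *For some $\bar x\in E$ and $R>0$, the ball $U=\{z:\|z-\bar x\|_E<R\}$ in the complexification of $E$ satisfies $U\cap E\subset D$, and $F$ extends holomorphically to $U$ with bounded derivative. The equation is scaled so that $\|F'(x)\|\le1$ on $U\cap E$.*

We write $V=\{x\in E:\|x-\bar x\|_E<R/4\}$. We consider two decay laws for the singular values, each uniform in $z\in U$:

$$\sigma_k(F'(z))\le C\exp(-ck^{1/\gamma}),\qquad c,\gamma>0, \tag{9}$$

$$\sigma_k(F'(z))\le Ck^{-a},\qquad a>1. \tag{10}$$

Our main result, theorem 4.5, holds for $\mu$-almost every $x^+\in V$ and all sufficiently small $\omega$. It says that algorithm 1.1 attains the convergence rate of the linear theory under (9) and (5) with $p>\gamma+2$, and under (10) and (4) with $1/(2a)<\nu\le1/2$. Neither (3) nor (6), nor any injectivity or stability of $F$, is assumed.

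Two restrictions should be kept in mind. First, the result is local, and the admissible size of $\omega$ depends on $x^+$. Second, in infinite dimensions a typical $x^+$ is rougher than the elements of $X$, while $x^+-x_0\in X$. The initial guess must therefore contain the rough part of the solution, as when a smooth change in a known heterogeneous medium is sought. Nothing is asserted about an individually prescribed $x^+$. Section 5 shows that exceptional solutions do occur.

The proof rests on a condition that is allowed to deteriorate as the regularization parameter decreases. With $y=F(x^+)$, put

$$Z_j(x)=\big(x-x^+,\ \lambda_j^{-1}(F(x)-y)\big)\in X\times Y,\qquad x\in D^+:=D\cap(x^++X).$$

Let $P_j$ be the orthogonal projection onto the tangent space $\mathcal T_j=\{(h,\lambda_j^{-1}Th):h\in X\}$, and let $Q_j=I-P_j$.

**Definition 1.3.** *Suppose that $\mathcal B=\{x^++h:\|h\|<\rho\}\subset D$, and that on $\mathcal B$ the derivative $F'$ is Lipschitz continuous with $\|F'\|\le1$. The curvature condition holds at $x^+$ with constants $1/\rho\le\kappa_0\le\kappa_1\le\cdots$ if*

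$$\|Q_jZ_j'(x)h\|\le\kappa_j\|x-x^+\|\,\|Z_j'(x)h\|\qquad(x\in\mathcal B,\ h\in X,\ j\ge0). \tag{11}$$

Lipschitz continuity alone gives $\kappa_j=O(2^j)$, and either factorization in (6) gives bounded $\kappa_j$. The central point of this paper, theorem 4.4, is that at almost every point of an analytic operator $\kappa_j$ is controlled by the *logarithm* of a Fredholm determinant. Under (9) it then grows only like a power of $j$.

Several earlier works are close to ours. Vogel [20] combined trust regions with an explicit regularization constraint, and Chavent [5] developed the analysis of least squares problems through curvature. Kaltenbacher [12] obtained range invariance, the second property in (6), for boundary measurement problems by enlarging the unknown. Hohage and Weidling [10] proved logarithmic rates in inverse scattering for global minimizers of the Tikhonov functional, which leaves open how these are found. Our probabilistic tool comes from the theory of polynomial threshold functions: lemma 4.2 is a variant of estimates of Kane [14] and of Kelley and Meka [15]. To our knowledge its application to the tangent spaces of a forward operator, and the resulting convergence theorem, are new.

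Section 2 draws geometric consequences from (11), and section 3 uses them to estimate the error of algorithm 1.1. Section 4 establishes (11) almost everywhere and proves the main theorem. Examples and counterexamples are given in section 5, and section 6 concludes. The letter $C$ denotes constants that may change from line to line.

## 2. Geometric properties for exact data

In this section and the next we assume the curvature condition at $x^+$. Analyticity is not used. Note that

$$\|Z_j(x)\|\le\|Z_{j+1}(x)\|\le2\|Z_j(x)\|,$$

and likewise for $Z_j'(x)h$. The orthogonal complement of $\mathcal T_j$ consists of the vectors $n_j(w)=(T^*w,-\lambda_jw)$, $w\in Y$. The pairings

$$(n_j(w),Z_j(x))=(w,T(x-x^+)-F(x)+y),\qquad (n_j(w),Z_j'(x)h)=(w,(T-F'(x))h) \tag{12}$$

do not depend on $j$.

Condition (11) concerns tangent vectors, and we first transfer it to chords. Integration along a segment is not enough, because the image of a short segment under $Z_j$ can be very long. Instead we shorten a path one level at a time, using classical path lifting (cf [11]).

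**Lemma 2.1.** *For all $j$ and all $x\in D^+$,*

$$\|Q_jZ_j(x)\|\le8\kappa_j\|Z_j(x)\|^2. \tag{13}$$

*If $\kappa_j\|Z_j(x)\|\le1/8$, there is $h\in X$ such that $u=Z_j'(x)h$ satisfies*

$$P_ju=P_jZ_j(x),\qquad \|u\|\le\tfrac65\|Z_j(x)\|,\qquad \|u-Z_j(x)\|\le2\kappa_j\|Z_j(x)\|^2. \tag{14}$$

**Proof.** Fix $j$, and consider $\Pi=P_jZ_j$ on the ball $\mathcal B'=\{\|x-x^+\|<1/(2\kappa_j)\}$. There (11) gives

$$\|h\|\le\|Z_j'(x)h\|\le\tfrac65\|\Pi'(x)h\|. \tag{15}$$

Since $\Pi'(x^+)$ maps $X$ onto $\mathcal T_j$, the method of continuity shows that $\Pi'(x):X\to\mathcal T_j$ is an isomorphism for all $x\in\mathcal B'$. Hence $\Pi$ is a local homeomorphism.

Call $\int\|Z_j'(\chi)\dot\chi\|$ the $j$-length of a $C^1$ path $\chi$ in $\mathcal B$, and put $\ell_j=5/(12\kappa_j)$. For $\zeta\in\mathcal T_j$ with $\|\zeta\|<\ell_j$, consider

$$\dot x=\Pi'(x)^{-1}\zeta,\qquad x(0)=x^+.$$

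The right-hand side is Lipschitz continuous and has norm at most $\frac65\|\zeta\|$. The solution therefore exists in $\mathcal B'$ on $[0,1]$, and by (15) its $j$-length is at most $\frac65\|\zeta\|$. Its endpoint $\Psi(\zeta)$ is continuous in $\zeta$ and satisfies $\Pi(\Psi(\zeta))=\zeta$.

Suppose that a path $\chi$ of $j$-length less than $\ell_j$ joins $x^+$ to $x$. Then $\chi$ lies in $\mathcal B'$ and $\|\Pi\chi\|<\ell_j$. Both $\chi$ and $\Psi\Pi\chi$ are continuous lifts of $\Pi\chi$ starting at $x^+$, so they coincide. Thus $x=\Psi(\Pi(x))$, and

$$x\text{ is joined to }x^+\text{ by a path of }j\text{-length at most }\tfrac65\|Z_j(x)\|. \tag{16}$$

We now show by induction on $j$ that (16) holds whenever $\kappa_j\|Z_j(x)\|\le1/8$. For $j=0$, the straight segment has $0$-length at most $\sqrt2/(8\kappa_0)<\ell_0$. For $j\ge1$, we also have $\kappa_{j-1}\|Z_{j-1}(x)\|\le1/8$. The path obtained at level $j-1$ has $j$-length at most $2\cdot\frac65/(8\kappa_j)<\ell_j$. In both cases the preceding paragraph gives (16).

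Integrating (11) along the path in (16), of $j$-length $\ell$, we obtain

$$\|Q_jZ_j(x)\|\le\tfrac12\kappa_j\ell^2\le\tfrac{18}{25}\kappa_j\|Z_j(x)\|^2.$$

This proves (13) when $\kappa_j\|Z_j(x)\|\le1/8$, and otherwise (13) is trivial. Finally, take $h=\Pi'(x)^{-1}\Pi(x)$. Then $u-Z_j(x)=Q_ju-Q_jZ_j(x)$, and (14) follows from (11), (15) and the last estimate. □

Put $v=x^+-x_0\in X$. We measure its smoothness by

$$\beta_j:=\|P_j(v,0)\|=\sup_{h\ne0}\frac{(v,h)}{\|Z_j'(x^+)h\|}=\|\lambda_j(T^*T+\lambda_j^2I)^{-1/2}v\|. \tag{17}$$

The last expression shows that

$$\beta_{j+1}\le\beta_j\le2\beta_{j+1},\qquad \|v\|\le\sqrt2\,\beta_0. \tag{18}$$

For the rest of sections 2 and 3 we assume that, for some integers $0=j_0<j_1<\cdots$,

$$\Theta:=\sum_{m\ge0}\kappa_{j_{m+1}}\beta_{j_m}\le\frac1{2000}. \tag{19}$$

By monotonicity, $\kappa_j\beta_j\le\Theta$ for every $j$. In particular $x_0\in\mathcal B$.

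The product $\kappa_j\|v\|$ need not be small. The next lemma overcomes this by splitting $v$ into pieces and estimating each piece at its own level.

**Lemma 2.2.** *For all $j$,*

$$|(Q_j(v,0),Z_j(x))|\le32\Theta\|Z_j(x)\|^2\qquad(x\in D^+), \tag{20}$$

$$|(Q_j(v,0),Z_j'(x)h)|\le4\Theta\|x-x^+\|\,\|Z_j'(x)h\|\qquad(x\in\mathcal B,\ h\in X). \tag{21}$$

*Consequently,*

$$|(v,x-x^+)|\le\beta_j\|Z_j(x)\|+\tfrac1{20}\|Z_j(x)\|^2\qquad(x\in D^+). \tag{22}$$

**Proof.** Write $Q_i(v,0)=n_i(w_i)$, so that $(v-T^*w_i,\lambda_iw_i)$ has norm $\beta_i$. For $l<i$, the vector

$$n_i(w_i-w_l)=(v-T^*w_l,\lambda_iw_l)-(v-T^*w_i,\lambda_iw_i)$$

has norm at most $2\beta_l$. Put $i_m=\min\{j_m,j\}$. Then

$$w_j=w_0+\sum_{m:\,j_m<j}(w_{i_{m+1}}-w_{i_m}).$$

Assign the first term to level $0$ and the $m$th difference to level $i_{m+1}$. This gives a decomposition $w_j=\sum_{i\le j}\tilde w_i$ with

$$\sum_{i\le j}\kappa_i\|n_i(\tilde w_i)\|\le\kappa_0\|v\|+2\Theta\le4\Theta.$$

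By (12),

$$(n_j(w_j),Z_j(x))=\sum_{i\le j}(n_i(\tilde w_i),Q_iZ_i(x)).$$

Applying (13) to each term gives (20). The same argument with (11) gives (21). Splitting $(v,0)=P_j(v,0)+Q_j(v,0)$ gives (22). □

The inequalities (22) form a variational source condition in the spirit of [8], which controls global minimizers. To control stationary points we shall also need (14) and (21).

## 3. Regularity for inexact data

Put $\delta_j=\delta/\lambda_j$ and $q_j=(v,\lambda_j^{-1}(y-y_\delta))$. Then

$$J_j(x)=\tfrac12\lambda_j^2\|Z_j(x)+q_j\|^2.$$

We first show that descent cannot carry the iterates far from $x^+$.

**Lemma 3.1.** *If $x,x'\in D^+$ and $J_j(x)\le J_j(x')$, then $\|Z_j(x)\|\le2\|Z_j(x')\|+3(\beta_j+\delta_j)$.*

**Proof.** Let $b=\beta_j+\delta_j$, $z=\|Z_j(x)\|$ and $z'=\|Z_j(x')\|$. By (22), $|(q_j,Z_j(x))|\le bz+z^2/20$. Hence

$$\tfrac9{10}z^2-2bz\le2\lambda_j^{-2}\big(J_j(x)-J_j(x^+)\big)\le\tfrac{11}{10}z^2+2bz, \tag{23}$$

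and the same holds for $x'$. If $z>2z'+3b$, then

$$\tfrac9{10}z^2-2bz>(2z'+3b)\tfrac95z'\ge\tfrac{11}{10}z'^2+2bz'.$$

This contradicts $J_j(x)\le J_j(x')$. □

Next we show that near $x^+$ every approximately stationary point is a good approximation.

**Lemma 3.2.** *If $x\in D^+$ satisfies (7) and $\kappa_j(\|Z_j(x)\|+\delta_j)\le1/20$, then*

$$\tfrac{13}{20}\|Z_j(x)\|^2\le\tfrac65\delta_j\|Z_j(x)\|+|(v,x-x^+)|, \tag{24}$$

$$\|Z_j(x)\|\le2(\beta_j+\delta_j). \tag{25}$$

**Proof.** Write $Z=Z_j(x)$, and take $h$ and $u$ from (14). By (7), $\|g\|\le\frac16\lambda_j^2(\|Z\|+\delta_j)$. Since $\|h\|\le\|u\|$,

$$(Z+q_j,u)=\lambda_j^{-2}(g,h)\le\tfrac15(\|Z\|+\delta_j)\|Z\|.$$

The vector $Z-u$ is orthogonal to $\mathcal T_j$. Thus (14), (20) and (21) give

$$\begin{aligned}
(Z+q_j,Z-u)&\le2\kappa_j(\|Z\|+\delta_j)\|Z\|^2+|(Q_j(v,0),Z-u)|\\
&\le\big(\tfrac1{10}+37\Theta\big)\|Z\|^2\le\tfrac3{20}\|Z\|^2.
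\end{aligned}$$

On the other hand,

$$(Z+q_j,Z)\ge\|Z\|^2-\delta_j\|Z\|-|(v,x-x^+)|.$$

These three estimates yield (24). Inserting (22) gives $\frac35\|Z\|\le\frac65\delta_j+\beta_j$, which implies (25). □

**Theorem 3.3.** *Assume the curvature condition and (19). Then for every $\delta>0$ and every $y_\delta$ with $\|y_\delta-y\|\le\delta$, algorithm 1.1 terminates and*

$$\|x^\delta-x^+\|\le\inf_{i\ge0}\big\{18\beta_i+(\tau+2)\delta/\lambda_i\big\}. \tag{26}$$

*If also $\sum_j\beta_j^2<\infty$, the total number of trial steps is $O(\delta^{-2})$ as $\delta\to0$.*

**Proof.** We claim that whenever stage $j$ is begun, at a point $x'$ say,

$$\|Z_j(x')\|\le24\beta_j,\qquad \delta_j\le8\beta_j. \tag{27}$$

For $j=0$ we have $\|Z_0(x_0)\|\le\sqrt2\|v\|$ and $4\delta<\|F(x_0)-y_\delta\|\le\|v\|+\delta$. So (27) follows from (18).

Assume (27) for stage $j$. The functional $J_j$ does not increase during the stage. By lemma 3.1, all iterates of the stage satisfy

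$$\|Z_j(x)\|\le75\beta_j,\qquad \kappa_j(\|Z_j(x)\|+\delta_j)\le83\Theta\le\tfrac1{20}. \tag{28}$$

In particular they lie within distance $\rho/20$ of $x^+$.

We count the steps of the stage by the usual trust region argument. Each trial step is computed at a point where $\|g\|>\eta:=\lambda_j\delta/6$. Since $\delta\le8\beta_0$, the gradient of $J_j$ is bounded and Lipschitz continuous on $\mathcal B$, uniformly in $j$ and $\delta$. Hence there is $c_1\in(0,1]$ such that $\|\xi\|\le c_1\|g\|$ implies $x+\xi\in\mathcal B$ and

$$|J_j(x)-J_j(x+\xi)-\mathrm{Pred}|\le C\|\xi\|^2\le(1-\tau_2)c_0\|g\|\|\xi\|\le(1-\tau_2)\mathrm{Pred}.$$

Such a step has $r\ge\tau_2$. It follows that $\Delta\ge\min\{\Delta_0,\tau_3c_1\eta\}\ge c_2\eta$ throughout the stage. By (8), every step with $r\ge\tau_2$ then lowers $J_j$ by at least $c_3\eta^2$. Here $c_2,c_3>0$ do not depend on $j$ or $\delta$.

By (23) and (28), the total decrease during the stage is at most $C\lambda_j^2\beta_j^2$. So the number $n$ of steps with $r\ge\tau_2$ is at most $C\beta_j^2/\delta^2$. The number $n'$ of other steps satisfies $c_2\eta\le\Delta_0\tau_1^n\tau_4^{n'}$. The stage therefore ends after at most

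$$C\big(1+\beta_j^2\delta^{-2}+|\ln(\lambda_j\delta)|\big) \tag{29}$$

steps.

At its final point $x$, lemma 3.2 applies and gives $\|F(x)-y_\delta\|\le2\lambda_j\beta_j+3\delta$. If another stage is begun, then $\tau\ge4$ forces $\delta_j<2\beta_j$. Thus $\delta_{j+1}\le8\beta_{j+1}$ and, by (25), $\|Z_{j+1}(x)\|\le12\beta_j\le24\beta_{j+1}$. This proves (27).

Every stage that is begun has $\lambda_j\ge\delta/(8\beta_0)$. Hence the algorithm terminates, after $O(|\ln\delta|)$ stages as $\delta\to0$. Summing (29) gives the bound on the number of steps.

It remains to prove (26). Put $e=x^\delta-x^+$, and let $j$ be the last stage. For $i\le j$, (25) and (27) give $\|e\|\le18\beta_j\le18\beta_i$. For $i>j$, we combine (24) at level $j$ with (22) at level $i$ to get

$$\tfrac{13}{20}\|e\|^2\le\big(\tfrac65\delta_i+\beta_i\big)\|Z_i(x^\delta)\|+\tfrac1{20}\|Z_i(x^\delta)\|^2. \tag{30}$$

If no stage was begun, then $e=-v$, and (30) holds for every $i$ by (22).

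The stopping rule gives $\|Z_i(x^\delta)\|\le\|e\|+(\tau+1)\delta_i$. So either $\|e\|\le(\tau+1)\delta_i$, or $\|Z_i(x^\delta)\|\le2\|e\|$. In the second case (30) yields $\|e\|\le6\delta_i+5\beta_i$. Both cases give (26). □

## 4. Regularity for analytic operators

We now prove the curvature condition almost everywhere. The first two lemmas say that near a Gaussian point a polynomial is unlikely to change by much relative to its own size. They follow the ideas of [14, 15]. We include proofs because we need Hilbert space values and an almost linear dependence on the degree. In both lemmas $m\ge1$, $t\ge2$, $\mathcal H$ is a real Hilbert space, and $C$ is an absolute constant.

**Lemma 4.1.** *If $\phi$ is an $\mathcal H$-valued trigonometric polynomial of degree at most $m$, then the set of $\theta\in[0,2\pi)$ with $\|\phi'(\theta)\|>t\|\phi(\theta)\|$ has measure at most $Cm(\ln t)/t$.*

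**Proof.** First let $\phi$ be scalar and nonzero. We may assume $t\ge2m$, since otherwise the bound is trivial. Factorizing $\mathrm e^{\mathrm im\theta}\phi(\theta)$ as a polynomial in $\mathrm e^{\mathrm i\theta}$ gives

$$|\phi'/\phi|\le m+\sum_l|\mathrm e^{\mathrm i\theta}-z_l|^{-1},$$

with at most $2m$ roots $z_l$. For each $s>0$, the set $\{|\mathrm e^{\mathrm i\theta}-z_l|\le s\}$ has measure at most $2\pi s$. Remove these sets for $s=1/t$, at a cost of at most $4\pi m/t$. On the remainder, the integral of the sum is at most $4\pi m(1+\ln t)$. Markov's inequality at height $t/2$ proves the scalar case.

In general we may assume $t\ge16$. Let $\zeta$ be a standard Gaussian vector in the finite-dimensional span of the values of $\phi$. For fixed $\theta$, with probability at least $1/2$ we have both $|(\phi',\zeta)|\ge\|\phi'\|/4$ and $|(\phi,\zeta)|\le2\|\phi\|$. Apply the scalar case to $(\phi,\zeta)$ with $t/8$, and use Fubini's theorem. □

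We recall the following facts from [4]. Let $W$ have the centred version of $\mu$ as its law. For a bounded linear map $A:E\to\mathcal H$, the restriction to $X$ is a Hilbert–Schmidt operator, and

$$\mathbb E\|AW\|^2=\|A|_X\|_{\rm HS}^2,\qquad \mathbb E\|AW\|^4\le3\|A|_X\|_{\rm HS}^4. \tag{31}$$

Apply the first identity in each variable of a bounded $k$-linear map $A:E^k\to\mathcal H$. It shows that the restriction to $X^k$ has Hilbert–Schmidt norm at most $\|A\|(\mathbb E\|W\|_E^2)^{k/2}$.

**Lemma 4.2.** *Let $f:E\to\mathcal H$ be a continuous polynomial of degree at most $m$. For all $x$ outside a set of $\mu$-measure at most $Cm\ln^2(mt)/t$,*

$$\|f(x+h)-f(x)\|\le2t\|h\|\,\|f(x)\|\qquad\big(h\in X,\ \|h\|\le1/(2t)\big).$$

**Proof.** By translating $f$ we may assume that $\mu$ is centred. Let $W$ and $W'$ be independent with law $\mu$, and put $W_\theta=W\cos\theta+W'\sin\theta$. For each $\theta$, the pair $(W_\theta,\partial_\theta W_\theta)$ has the law of $(W,W')$. Apply lemma 4.1 to $\theta\mapsto f(W_\theta)$ and take expectations. This gives

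$$\mathbb P\big\{\|f'(W)W'\|>\tfrac t2\|f(W)\|\big\}\le Cm(\ln t)/t,$$

the bound being trivial for $t<4$.

Let $\nabla^kf$ denote the $k$th derivative restricted to $X^k$, with the Hilbert–Schmidt norm. Given $W$, by (31) and the Paley–Zygmund inequality, $\|f'(W)W'\|\ge\frac12\|\nabla f(W)\|$ with probability at least $3/16$. Therefore

$$\mu\{\|\nabla f\|>t\|f\|\}\le Cm(\ln t)/t.$$

Each $\nabla^{k-1}f$ is again a continuous polynomial with values in a Hilbert space. Apply the last inequality to it with $kt$ in place of $t$, for $k=1,\dots,m$. The exceptional sets have total measure at most $Cm\ln^2(mt)/t$. Outside them, $\|\nabla^kf(x)\|\le k!\,t^k\|f(x)\|$ for all $k$. Taylor's formula now gives

$$\|f(x+h)-f(x)\|\le\sum_{k\ge1}(t\|h\|)^k\|f(x)\|,$$

and the assertion follows. □

To apply this lemma, we represent a tangent space by its Plücker coordinates. For a Hilbert–Schmidt operator $A:X\to Y$, put

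$$\Gamma(A)=(1,A,\wedge^2A,\dots)\in\bigoplus_{k\ge0}\mathrm{HS}(\wedge^kX,\wedge^kY).$$

Since $\|\wedge^kA\|_{\rm HS}^2\le\|A\|_{\rm HS}^{2k}/k!$, the map $\Gamma$ is entire on the Hilbert–Schmidt operators between the complexified spaces. The expansion $\det(I+G)=\sum_k\operatorname{tr}\wedge^kG$ for trace class $G$ (see [18]) gives

$$(\Gamma(A_1),\Gamma(A_0))=\det(I+A_0^*A_1). \tag{32}$$

In particular $\|\Gamma(A)\|\ge1$.

**Lemma 4.3.** *Let $A_0,A_1:X\to Y$ be Hilbert–Schmidt operators, and let $Q$ be the orthogonal projection onto the complement of the graph of $A_0$. For every $u$ in the graph of $A_1$,*

$$\|Qu\|\le\frac{\|\Gamma(A_1)-\Gamma(A_0)\|}{\|\Gamma(A_0)\|}\,\|u\|.$$

**Proof.** The operator $S_i=(I,A_i)(I+A_i^*A_i)^{-1/2}$ maps $X$ isometrically onto the graph of $A_i$. The contraction

$$G=S_0^*S_1=(I+A_0^*A_0)^{-1/2}(I+A_0^*A_1)(I+A_1^*A_1)^{-1/2}$$

differs from $I$ by a trace class operator. By (32), $\det G=\cos\vartheta$, where $\vartheta$ is the angle between $\Gamma(A_0)$ and $\Gamma(A_1)$.

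The eigenvalues of $G^*G$ lie in $[0,1]$ and have product $\cos^2\vartheta$. Hence $G^*G\ge(\cos^2\vartheta)I$. For $u=S_1h$ it follows that

$$\|Qu\|^2=\|h\|^2-\|Gh\|^2\le\sin^2\vartheta\,\|u\|^2.$$

Finally, $\|\Gamma(A_0)\|\sin\vartheta$ is the distance from $\Gamma(A_0)$ to the line spanned by $\Gamma(A_1)$, which is at most $\|\Gamma(A_1)-\Gamma(A_0)\|$. □

Under assumption 1.2, (31) shows that $F'$ is a bounded holomorphic map from $U$ into the Hilbert–Schmidt operators. The numbers

$$d_j=1+\sup_{z\in U}\ln\det\big(I+\lambda_j^{-2}F'(z)^*F'(z)\big)$$

are therefore finite and nondecreasing in $j$.

**Theorem 4.4.** *Let assumption 1.2 hold, and let $\epsilon>0$, $K\ge2$ and $\rho=R/(8\iota)$. For all $x^+\in V$ outside a set of $\mu$-measure at most $C_\epsilon(\ln K)^2/K$, the curvature condition holds with*

$$\kappa_j=4K\big((j+1)d_j\big)^{1+\epsilon}+1/\rho. \tag{33}$$

*The constant $C_\epsilon$ depends only on $\epsilon$. In particular, for $\mu$-almost every $x^+\in V$ the condition holds with (33) for some $K$.*

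**Proof.** For $x^+\in V$, the ball $\mathcal B$ lies in $\{\|x-\bar x\|_E<3R/8\}$. There $F'$ is Lipschitz continuous by Cauchy's estimate.

Fix $j$ and put $f(z)=\Gamma(\lambda_j^{-1}F'(z))$. This function is holomorphic on $U$, and by (32)

$$1\le\|f(z)\|\le\mathrm e^{d_j/2}.$$

Let $\tilde f$ be its Taylor polynomial at $\bar x$ of degree $m_j=\lceil d_j\rceil$. Cauchy's inequalities give

$$\|f(z)-\tilde f(z)\|\le\mathrm e^{d_j/2}2^{-m_j}\le1\qquad(\|z-\bar x\|_E\le R/2).$$

Consequently $\|\tilde f(x^+)\|\le2\|f(x^+)\|$. By Cauchy's estimate again, $f-\tilde f$ has Lipschitz constant at most $8\iota/R=1/\rho$ on $\mathcal B$.

Apply lemma 4.2 to $\tilde f|_E$ with $t_j=K((j+1)d_j)^{1+\epsilon}$. If $x^+$ is not in the exceptional set, then

$$\|f(x)-f(x^+)\|\le(4t_j+1/\rho)\,\|x-x^+\|\,\|f(x^+)\|$$

for all $x\in\mathcal B$ with $\|x-x^+\|\le1/(2t_j)$. For these $x$, lemma 4.3 gives (11). For the remaining $x\in\mathcal B$ we have $\kappa_j\|x-x^+\|\ge1$, and (11) is trivial.

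Put $N_j=(j+1)d_j\ge j+1$. Since $m_j\le2d_j$, the union of the exceptional sets has measure at most

$$C\sum_{j\ge0}\frac{m_j\ln^2(m_jt_j)}{t_j}\le\frac{C_\epsilon}K\sum_{j\ge0}\frac{(\ln K+\ln(2N_j))^2}{(j+1)N_j^\epsilon}\le C_\epsilon\frac{(\ln K)^2}K.$$

Letting $K\to\infty$ proves the last assertion. □

We can now state and prove the main result.

**Theorem 4.5.** *Let assumption 1.2 hold, and let $y=F(x^+)$ and $\|y_\delta-y\|\le\delta$.*

*(a) Assume (9), and let $p>\gamma+2$. For $\mu$-almost every $x^+\in V$ there is $\varepsilon_0>0$ such that, for every $x_0$ satisfying (5) with $\|\omega\|\le\varepsilon_0$, algorithm 1.1 terminates and*

$$\|x^\delta-x^+\|=O(|\ln\delta|^{-p})\qquad(\delta\to0).$$

*The same holds if the condition on $x_0$ is replaced by $\beta_j\le\varepsilon_0(j+1)^{-p}$ for all $j$.*

*(b) Assume (10), and let $1/(2a)<\nu\le1/2$. For $\mu$-almost every $x^+\in V$ there is $\varepsilon_0>0$ such that, for every $x_0$ satisfying (4) with $\|\omega\|\le\varepsilon_0$, algorithm 1.1 terminates and*

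$$\|x^\delta-x^+\|=O\big(\delta^{2\nu/(2\nu+1)}\big)\qquad(\delta\to0).$$

*In both cases the number of trial steps is $O(\delta^{-2})$, and the estimates are uniform in $y_\delta$.*

**Proof.** (a) Consider the sum $\sum_k\ln(1+4^j\sigma_k^2)$ that defines $d_j$. There are $O((j+1)^\gamma)$ indices with $\exp(ck^{1/\gamma})\le4^j$, and each contributes $O(j+1)$. By (9), the other indices contribute a bounded amount. Hence $d_j\le C(j+1)^{\gamma+1}$. Choose $p'\in(\gamma+2,p)$. By theorem 4.4, almost every $x^+\in V$ satisfies the curvature condition with $\kappa_j\le C(x^+)(j+1)^{p'}$.

Under (5), formula (17) gives

$$\beta_j\le\|\omega\|\sup_{0\le t\le1}\frac{\lambda_jf_p(t)}{(t+\lambda_j^2)^{1/2}}\le\|\omega\|\max\{f_p(\lambda_j),\lambda_j^{1/2}\}\le C\|\omega\|(j+1)^{-p},$$

where we have separated the cases $t\le\lambda_j$ and $t\ge\lambda_j$. Only this bound on $\beta_j$ is used below. With $j_m=2^m-1$,

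$$\Theta\le C(x^+)\,\varepsilon_0\sum_{m\ge0}2^{-m(p-p')}.$$

So (19) holds for small $\varepsilon_0$. Apply theorem 3.3, and take $\lambda_i$ of order $\sqrt\delta$ in (26).

(b) Now

$$d_j\le1+\int_0^\infty\ln(1+C4^js^{-2a})\,\mathrm ds\le C2^{j/a}.$$

Choose $b\in(1/a,2\nu)$. Theorem 4.4 gives $\kappa_j\le C(x^+)2^{bj}$ almost everywhere in $V$, and (4) gives $\beta_j\le\|\omega\|2^{-2\nu j}$. So (19) holds with $j_m=m$ for small $\varepsilon_0$. Take $\lambda_i$ of order $\delta^{1/(2\nu+1)}$ in (26).

In both cases $\sum_j\beta_j^2<\infty$, which gives the number of steps. □

## 5. Examples

In the following applications every point of $D$ is the centre of a ball as in assumption 1.2, once $F$ has been multiplied by a suitable constant. Countably many of the balls $V$ cover $D$. The conclusions therefore hold almost everywhere in $D$, with this local scaling understood.

*Inverse gravimetry.* Let $F$ be given by (2) with $H>0$. Take

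$$E=C_0[0,1],\qquad X=H_0^1(0,1),\qquad Y=L^2(0,1),\qquad D=\{x:\max x<H\},$$

and let $\mu$ be the law of the Brownian bridge, translated by any element of $E$.

Given $\bar x\in D$, put $R=\frac14\min(H-\bar x)$. Let $z\in U$, and let $t$ be complex and within distance $R$ of $[0,1]$. Then the real parts of $(t-s)^2+H^2$ and $(t-s)^2+(z(s)-H)^2$ are at least $7R^2$. So $F$ is holomorphic on $U$, and $F'(z)h$ extends holomorphically in $t$ with the bound $C\|h\|_\infty$.

By Bernstein's approximation theorem, $F'(z)h$ lies within $C\mathrm e^{-ck}\|h\|$ of the polynomials of degree less than $k$. Thus (9) holds with $\gamma=1$, and theorem 4.5(a) applies for every $p>3$.

*The Calderón problem.* Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge2$, and let $\Omega'$ be the concentric ball of radius $r_0<1$. Take $E=C_0(\Omega')$ and $X=H_0^s(\Omega')$, with an integer $s>n$ and the norm of $H^s(\mathbb R^n)$. Functions are extended by zero. The embedding of $X$ into $H^{s/2}(\mathbb R^n)$ is Hilbert–Schmidt, and $H^{s/2}$ embeds into the continuous functions. So $X$ is the Cameron–Martin space of a Gaussian measure $\mu$ on $E$.

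Let $\Lambda_x$ be the Dirichlet-to-Neumann map on $\partial\Omega$ for one of the equations

$$\operatorname{div}((1+x)\nabla u)=0,\qquad -\Delta u+xu=0.$$

In the first case $D=\{\min x>-1\}$. In the second, $D$ consists of the potentials for which $0$ is not a Dirichlet eigenvalue. Put $F(x)=\Lambda_x-\Lambda_0$, and let $Y$ be the space of Hilbert–Schmidt operators on $L^2(\partial\Omega)$.

We check (9) as in [16]. For complex $z$ near $\bar x\in D$, the solution $u_f^z$ with boundary values $f$ is given by a Neumann series. It is holomorphic in $z$ and satisfies $\|u_f^z\|_{H^1(\Omega')}\le C\|u_f^0\|_{H^1(\Omega')}$. In the two cases,

$$(F(z)f,g)=\int z\,\nabla u_f^z\cdot\nabla u_g^0\qquad\text{and}\qquad (F(z)f,g)=\int z\,u_f^zu_g^0.$$

Fix $r_1\in(r_0,1)$. For real normalized spherical harmonics $f,g$ of degrees $l,l'$, these entries are $O(r_1^{l+l'})$. By Cauchy's estimate, the entries of $F'(z)h$ are $O(r_1^{l+l'}\|h\|_\infty)$ on a smaller ball. There are $O(L^{2n-2})$ entries with $l+l'\le L$. Hence (9) holds with $\gamma=2n-2$, and theorem 4.5(a) applies for every $p>2n$.

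For potentials in three dimensions, the source condition can be replaced by Sobolev smoothness. We do not try to optimize the indices.

**Corollary 5.1.** *Consider $-\Delta u+xu=0$ with $n=3$ and $s\ge20$. For $\mu$-almost every $x^+\in D$ there is $\varepsilon_0>0$ with the following property. If $x^+-x_0\in H_0^{2s}(\Omega')$ has norm at most $\varepsilon_0$ in that space, then algorithm 1.1 terminates and*

$$\|x^\delta-x^+\|_{H^s}=O\big(|\ln\delta|^{-(2s-3)/6}\big).$$

**Proof.** We follow the stability argument of [1]. By [19], there is $b_0\ge1$ such that for every $\zeta\in\mathbb C^3$ with $\zeta\cdot\zeta=0$ and $|\zeta|\ge b_0$, the equation with potential $x^+$ has a solution

$$u(t)=\mathrm e^{\mathrm i\zeta\cdot t}(1+\psi(t)),\qquad \|\psi\|_{L^2(\Omega)}\le C/|\zeta|,\qquad \|\psi\|_{H^1(\Omega)}\le C.$$

Given $b\ge b_0$ and $k\in\mathbb R^3$ with $|k|\le b$, take two such solutions with $|\zeta_1|=|\zeta_2|=b$ and $\zeta_1+\zeta_2=-k$. The identity $\int_\Omega hu_1u_2=\int_{\partial\Omega}u_2\,(Th)u_1$ gives

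$$|\hat h(k)|\le C\mathrm e^{2b}\|Th\|+Cb^{-1}\|h\|_\infty.$$

Split the Fourier inversion integral at $|k|=cb^{1/3}$. For small $c$, the resulting multiple of $\|h\|_\infty$ can be absorbed on the left. Estimating the high frequencies by the $H^s$ norm, we obtain

$$\|h\|_\infty\le C\mathrm e^{3b}\|Th\|+Cb^{-p}\|h\|_{H^s},\qquad p=(2s-3)/6.$$

Moreover $(v,h)=\int h\,(1-\Delta)^sv\le C\|v\|_{H^{2s}}\|h\|_\infty$. Taking $b=b_0+j/6$ and using (17), we find $\beta_j\le C\|v\|_{H^{2s}}(j+1)^{-p}$. Since $p>6=\gamma+2$, theorem 4.5(a) applies. □

Our last example shows that both the exceptional set and a threshold on $p$ are necessary.

**Proposition 5.2.** *For every $\gamma>0$ there are $E$, $\mu$ and an entire operator $F$, satisfying assumption 1.2 and (9) on every ball, for which the conclusion of theorem 4.5(a) fails*

*(i) at $\mu$-almost every $x^+$, if $0<p<\gamma+1$;*

*(ii) at one fixed $x^+$, for every $p>0$.*

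**Proof.** Let $E$ be the space of sequences with $x_k/\ln(k+2)\to0$, normed by $\sup_{k\ge1}|x_k|/\ln(k+2)$. Let $\mu$ be the law of independent standard Gaussian coordinates, so that $X=\ell^2$. Take $Y=\ell^2$ and

$$F(x)_k=\exp(-k^{1/\gamma})\cos(b_kx_k),\qquad b_k=k^{1/\gamma}/\ln^2(k+2).$$

On each complex ball we have $|b_kz_k|=o(k^{1/\gamma})$ uniformly, and at real points $\|F'\|\le1$. This gives assumption 1.2 and (9).

Suppose that $b_kx_k^+\in\theta_k+\pi\mathbb Z$ with $0<\theta_k\le1$. Let $x_0$ be obtained from $x^+$ by subtracting $2\theta_k/b_k$ from the $k$th coordinate. Then $F(x_0)=F(x^+)$, so the algorithm returns $x_0\ne x^+$ for every $\delta$.

The operator $T$ is diagonal, and its $k$th entry has modulus $\exp(-k^{1/\gamma})b_k\sin\theta_k$. Hence (5) holds with

$$\|\omega\|\le C\,\frac{\theta_k}{b_k}\big(k^{1/\gamma}+|\ln\theta_k|\big)^p.$$

For (i), the events that $b_kx_k^+\in[1/(2k),1/k]+\pi\mathbb Z$ are independent. Each has probability at least $c/k$, because $b_k$ is bounded away from zero. By the Borel–Cantelli lemma, almost surely infinitely many of them occur. Along these indices,

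$$\|\omega\|\le Ck^{(p-\gamma-1)/\gamma}\ln^2(k+2)\to0.$$

For (ii), take $x_k^+=\mathrm e^{-k}/b_k$. Then $\theta_k=\mathrm e^{-k}$, and $\|\omega\|\to0$ for every $p$. □

## 6. Conclusion

For an analytic operator, the decay of the singular values of the derivative on a complex ball bounds the curvature of the rescaled graphs at almost every point. At such points, trust region steps with continuation in the Tikhonov parameter attain the rates of the linear theory for small source elements of sufficiently high order. No tangential cone or range invariance condition is needed.

Three questions remain. We do not know what happens for $\gamma+1\le p\le\gamma+2$. The proof uses the penalty centred at $x_0$, so it does not cover the unpenalized iteration of [21]. Finally, the bound $O(\delta^{-2})$ on the number of steps uses only the Cauchy decrease (8), and it may be far from the best possible for second-order models.
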